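\documentclass[runningheads]{llncs}
\usepackage[letterpaper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\fm}{f_{\max}}

\begin{document}

\title{Stochastic Submodular Maximization\\ via Stale Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper, we revisit the guarantee of \"Ozcan and Ioannidis~\cite{oi} for the stochastic continuous greedy algorithm with polynomial gradient estimators. That guarantee cannot be proved as stated: we show that it is false, for two independent reasons. We prove a corrected version, under the same hypotheses, by a short argument that averages one deterministic inequality over past iterations. Both corrections are necessary up to constant factors. The corrected bound still gives an approximation ratio arbitrarily close to $1-1/e$. It also implies the original inequality, with its original constants, when the estimator bias is small and a curvature condition holds; the latter is automatic for matroids of rank at most $900$.
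\end{abstract}

\section{Introduction}
Influence maximization, facility location, and data summarization all ask for a set $S$ that maximizes a monotone submodular function $f$ under a matroid constraint. Often $f(S)=\E_{z\sim P}[f_z(S)]$, and an algorithm sees only random instances $f_z$. The \emph{stochastic continuous greedy} (SCG) algorithm~\cite{mhk18,mhk20} handles this setting by taking $T$ small steps on the multilinear relaxation of $f$, guided by a running average of gradient estimates.

\"Ozcan and Ioannidis~\cite{oi} compute these estimates from polynomial approximations of the $f_z$. This avoids sampling sets, but adds a bias $\varepsilon(L)$ that depends on the order $L$ of the approximation. Their main theorem asserts that SCG then reaches $(1-1/e)\OPT-O(T^{-1/3})$. Its proof follows the mean squared distance between the running average and the current gradient, using five auxiliary lemmas and five applications of Young's inequality.

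This distance is not needed. The objective never decreases along the run, so a \emph{stale} gradient, taken at any earlier iterate, still bounds the current gap to the optimum. It is enough to write this fact for each earlier iterate and take an average. Our contributions are as follows:
\begin{itemize}
\item We give a short, self-contained proof that, on a matroid of rank $r$, SCG falls below $(1-1/e)\OPT$ by at most $O\big((\sqrt r\sigma_0+r^2\fm)/T^{1/3}+r\varepsilon(L)\big)$ (Thm.~\ref{thm:main}). Here $\sigma_0^2$ is the variance due to $z$, and $\fm$ is the largest singleton value.
\item We deduce the exact inequality of~\cite{oi} under two explicit conditions (Cor.~\ref{cor:original}).
\item We show that neither condition can be dropped, so the unconditional statement in~\cite{oi} is false. A loss of order $r\varepsilon(L)$ can persist for all $T$ (Prop.~\ref{prop:bias}), and the factor $r^2$ cannot be lowered to the claimed $r^{3/2}$, even without bias (Prop.~\ref{prop:rank}).
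\end{itemize}

\section{Related Work}
Calinescu et al.~\cite{ccpv} obtain the ratio $1-1/e$ for general matroids through continuous greedy; Eq.~\eqref{eq:gap} below is the basic inequality of their analysis. Mokhtari et al.~\cite{mhk18,mhk20} introduce SCG, along with the mean-square recursion that~\cite{oi} adapts. For deterministic objectives, \"Ozcan et al.~\cite{omi} analyze polynomial estimators, and their bound does contain a bias term that does not decay with the number of steps. Pokhriyal et al.~\cite{pja} obtain a similar term for submodular welfare with inexact oracles. Horel and Singer~\cite{hs} study greedy under relative errors of order $1/r$, which is also the scale in Prop.~\ref{prop:bias}.

The simplest earlier treatment of stochastic gradient averaging that we know, and the closest to ours, is by Cutkosky and Mehta~\cite{cm}, for normalized gradient descent with constant momentum. They unroll the error of the average into initialization, noise, and drift terms, and insert it in a descent lemma. We borrow their unrolling and their treatment of the noise. However, we need no recursion for the error, no initialization term, and no separate descent lemma. Reading an averaged gradient as an average of past linear bounds on the optimum is known from deterministic convex optimization~\cite{nesterov,lsg}, and dividing by the total weight is the normalization used in Adam~\cite{adam}. Our constant $\Lambda$ is a variant of the Frank--Wolfe curvature~\cite{jaggi}, and our bound on it is the $\ell_1$-smoothness used by Hassani et al.~\cite{hsk}. Our proofs do not invoke any of these results.

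\section{Technical Preliminary}
\subsubsection{Submodularity and Matroids.}
Let $V=\{1,\dots,n\}$, and identify its subsets with vectors $\vc x\in\{0,1\}^n$. We write $[\vc x]_{+i}$ and $[\vc x]_{-i}$ for $\vc x$ with coordinate $i$ changed to $1$ and $0$. A set function $f$ is \emph{monotone submodular} if every marginal $f([\vc x]_{+i})-f([\vc x]_{-i})$ is nonnegative and nonincreasing in $\vc x$. Fix a matroid of rank $r\ge1$ on $V$, and let $\mathcal C$ be the convex hull of its independent sets. Then $\vc 0\in\mathcal C\subseteq[0,1]^n$ and, with $\|\cdot\|$ the Euclidean norm,
\begin{equation}\label{eq:diam}
\|\vc v\|_1\le r,\qquad \|\vc u-\vc v\|^2\le\|\vc u-\vc v\|_1\le 2r,\qquad\text{for all }\vc u,\vc v\in\mathcal C.
\end{equation}

\subsection{Problem Definition and Multilinear Relaxation}
Throughout, $f=\E_{z\sim P}[f_z]$ is nonnegative, monotone, and submodular, and is accessed through i.i.d.\ samples $z_1,z_2,\dots$ from $P$. Its \emph{multilinear relaxation} is $G(\vc y)=\E_{\vc x\sim\vc y}[f(\vc x)]$, where the $x_i$ are independent Bernoulli variables with means $y_i$. The relaxation $G_z$ of $f_z$ is defined likewise. Let $\vc y^*$ maximize $G$ on $\mathcal C$, and set
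\[
\OPT=G(\vc y^*),\qquad \fm=\max_{i\in V}f(\{i\}),\qquad
\sigma_0^2=\sup_{\vc y\in\mathcal C}\E_{z\sim P}\big[\|\nabla G_z(\vc y)-\nabla G(\vc y)\|^2\big].
\]
We use three standard facts. First, $G$ is affine in each coordinate, so
\begin{equation}\label{eq:partial}
\partial_iG(\vc y)=\E_{\vc x\sim\vc y}\big[f([\vc x]_{+i})-f([\vc x]_{-i})\big]\in[0,\fm].
\end{equation}
Second, $\partial_j\partial_iG(\vc y)=\partial_iG([\vc y]_{+j})-\partial_iG([\vc y]_{-j})$ lies in $[-\fm,\fm]$. Hence the \emph{curvature} satisfies
\begin{equation}\label{eq:curv}
\Lambda:=\max_{\vc y,\vc u,\vc v\in\mathcal C}\big|\vc u^\top\nabla^2G(\vc y)\,\vc v\big|\le r^2\fm .
\end{equation}
Third, monotonicity and submodularity give $f(\vc x^*)\le f(\vc x)+\sum_ix^*_i\big(f([\vc x]_{+i})-f([\vc x]_{-i})\big)$ for all $\vc x,\vc x^*$. Taking expectations over independent $\vc x\sim\vc y$ and $\vc x^*\sim\vc y^*$,
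\begin{equation}\label{eq:gap}
\OPT-G(\vc y)\le\ip{\nabla G(\vc y)}{\vc y^*}\le r\fm .
\end{equation}

\subsection{Stochastic Continuous Greedy with Polynomial Estimators}
As in~\cite{oi}, each $f_z$ comes with polynomials $\hat f_z^L$, $L\ge1$, such that $|f_z-\hat f_z^L|\le\varepsilon_z(L)$ on $\{0,1\}^n$, where $\varepsilon_z(L)\to0$ as $L\to\infty$. Let $\varepsilon(L)=\E_{z\sim P}[\varepsilon_z(L)]$. For a fixed $L$, the gradient estimate $\vc g_t$ at iteration $t$ has coordinates
\begin{equation}\label{eq:est}
g_{t,i}=\E_{\vc x\sim\vc y_t}\big[\hat f_{z_t}^L([\vc x]_{+i})-\hat f_{z_t}^L([\vc x]_{-i})\big].
\end{equation}
Exact gradients $\vc g_t=\nabla G_{z_t}(\vc y_t)$ are the special case $\varepsilon(L)=0$. Algorithm~\ref{alg:scg} lists the resulting method; all its iterates lie in $\mathcal C$.\footnote{The pseudocode in~\cite{oi} sets $\vc y_0=\vc 0$ and starts its loop at $t=1$. We take $\vc y_1=\vc 0$, so $\vc y_T$ is reached after only $T-1$ steps. Thm.~\ref{thm:main} and Cor.~\ref{cor:original} hold, with the same proofs, if instead $\vc y_1=\vc v_0/T$ for any $\vc v_0\in\mathcal C$.}

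\begin{algorithm}[t]
\caption{SCG with a polynomial estimator}\label{alg:scg}
\begin{algorithmic}[1]
\State $\vc d_0\gets\vc 0$, \ $\vc y_1\gets\vc 0$, \ $\rho_t:=4/(t+8)^{2/3}$
\For{$t=1,\dots,T$}
\State Draw $z_t\sim P$ and set $\vc d_t\gets(1-\rho_t)\vc d_{t-1}+\rho_t\vc g_t$
\State Choose any $\vc v_t\in\arg\max_{\vc v\in\mathcal C}\ip{\vc d_t}{\vc v}$
\State $\vc y_{t+1}\gets\vc y_t+\vc v_t/T$
\EndFor
\end{algorithmic}
\end{algorithm}

The main theorem of \"Ozcan and Ioannidis~\cite[Thm.~2]{oi} claims that
\begin{equation}\label{eq:claim}
\E[G(\vc y_T)]\ge(1-1/e)\OPT-\frac{15DK}{T^{1/3}}-\frac{\fm rD^2}{2T},
\end{equation}
where
\[
K=\max\Big\{3\|\nabla G(\vc 0)\|^2,\ \sqrt{16\sigma_0^2+224\sqrt n\,\varepsilon(L)}+2\sqrt r\fm D\Big\}.
\]
There, $D$ denotes both a bound on the norms of points of $\mathcal C$ and the diameter of $\mathcal C$. We cover both meanings: our positive results hold for all $D\ge\sqrt r$, and our counterexamples for all $D\in[\sqrt r,\sqrt{2r}]$. The square on $\|\nabla G(\vc 0)\|$ appears to be a misprint; all our statements hold with or without it.

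\section{Main Results}
\subsection{Averaging Stale Gradients}
Let $\Delta_t=\OPT-G(\vc y_t)$. Our first lemma bounds the progress at step $t$ using the gradient at any step $s\le t$.

\begin{lemma}\label{lem:stale}
For all $1\le s\le t<T$,
\[
T(\Delta_t-\Delta_{t+1})\ge\Delta_t+\ip{\nabla G(\vc y_s)}{\vc v_t-\vc y^*}-\Lambda\,\frac{t+1-s}{T}.
\]
\end{lemma}

We average this over $s$ with the weights that the algorithm itself uses, namely
\begin{equation}\label{eq:weights}
\vc d_t=\sum_{s=1}^tw_{t,s}\,\vc g_s,\qquad w_{t,s}=\rho_s\prod_{\ell=s+1}^t(1-\rho_\ell).
\end{equation}

\begin{lemma}\label{lem:weights}
For all $t\ge1$,
\[
W_t:=\sum_{s=1}^tw_{t,s}\ge0.9,\qquad Q_t:=\sum_{s=1}^tw_{t,s}^2\le\rho_t,\qquad A_t:=\sum_{s=1}^tw_{t,s}(t+1-s)\le\frac1{\rho_t}.
\]
\end{lemma}

Both lemmas are proved in App.~\ref{app:lemmas}. After averaging, the inner product in Lem.~\ref{lem:stale} becomes a positive multiple of $\ip{\vc d_t}{\vc v_t-\vc y^*}\ge0$, up to noise and bias. This gives our guarantee.

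\begin{theorem}\label{thm:main}
For every $T\ge2$, Algorithm~\ref{alg:scg} satisfies
\begin{equation}\label{eq:main}
\E[G(\vc y_T)]\ge(1-1/e)\OPT-\frac{5\sqrt r\,\sigma_0+\Lambda}{T^{1/3}}-\frac{r\fm}{2T}-4r\,\varepsilon(L),
\end{equation}
where $\Lambda\le r^2\fm$ is the curvature in Eq.~\eqref{eq:curv}.
\end{theorem}

\begin{corollary}\label{cor:original}
The original inequality~\eqref{eq:claim} holds whenever
\[
\textup{(a)}\quad\varepsilon(L)\le\frac{2500\sqrt n}{r\,T^{2/3}}
\qquad\text{and}\qquad
\textup{(b)}\quad\Lambda\le30\sqrt r\,\fm D^2 .
\]
Condition \textup{(b)} holds if $r\le900$. It also holds, for every rank, if $\nabla G$ is $\sqrt r\fm$-Lipschitz on $[0,1]^n$ in the Euclidean norm.
\end{corollary}

The proofs are in App.~\ref{app:main}.

\subsection{Necessity of the Two Corrections}
Conditions (a) and (b) correspond to two invalid steps in~\cite[App.~B]{oi}. In the first, a coefficient of the bias that is at least $2$ for every $t$ is bounded by $112/(t+8)^{2/3}$. This makes the bias appear to vanish as $T$ grows, which it need not do.

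\begin{proposition}\label{prop:bias}
For all $r,L\ge1$, there is an instance of rank $r$ with $\sigma_0=\Lambda=0$, $\varepsilon(L)=1$, and $\OPT=r$, on which $G(\vc y_T)=0$ for every $T$.
\end{proposition}

Thus~\eqref{eq:claim} fails for large $T$, although (b) holds. Moreover, the last term of~\eqref{eq:main} cannot be reduced below $(1-1/e)\,r\varepsilon(L)$.

In the second step, a Lipschitz bound on each \emph{coordinate} of $\nabla G$ is used as a bound on the whole vector. The resulting dependence on the rank is false as well.

\begin{proposition}\label{prop:rank}
Let $r=10m\to\infty$, and let $T=T(r)$ be a positive multiple of $m$ with $T=o(r^3)$. For all large $r$, there is an instance on a uniform matroid of rank $r$ with
\[
\varepsilon(L)=0,\quad\fm\le2,\quad\sigma_0^2\le25000\,T,\quad\|\nabla G(\vc 0)\|\le r,\quad\OPT\ge r,
\]
on which $\E[G(\vc y_T)]\le r/4$.
\end{proposition}

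Both propositions are proved in App.~\ref{app:counter}. To see that the second one contradicts~\eqref{eq:claim}, take $T=r^2$ and first omit the square on $\|\nabla G(\vc 0)\|$. Then $K=O(r)$, so the error terms in~\eqref{eq:claim} total $O(r^{5/6})=o(\OPT)$, whereas the ratio attained is at most $1/4$. To handle the square, divide every $f_z$ by $r$. The iterates do not change, and now $\|\nabla G(\vc 0)\|^2\le\|\nabla G(\vc 0)\|$, so the contradiction remains. Thus~\eqref{eq:claim} fails with exact gradients, for which (a) holds, though our construction needs very large ranks. The same instance contradicts the analogous bound for multilinear relaxations in~\cite[Thm.~5 of the arXiv version]{mhk18}, but not the result for Lipschitz gradients in that paper.

In fact, $r^2$ is the right order. Suppose that~\eqref{eq:main} held with $5$ replaced by any constant and $\Lambda$ by $\varphi(r)\fm$, where $\varphi(r)=o(r^2)$ and, w.l.o.g., $\varphi(r)\ge r$. Apply Prop.~\ref{prop:rank} with $T=m\lceil\varphi(r)^{3/2}/m\rceil=o(r^3)$. The error terms would total $O\big(\sqrt r\,T^{1/6}+\sqrt{\varphi(r)}\big)=o(r)$, again a contradiction.

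\section{Problem Examples}
We apply these results to the problems treated in~\cite{oi}. The first three use $h(s)=\log(1+s)$, replaced in $\hat f_z^L$ by its Taylor polynomial of order $L$ around $1/2$. By the Lagrange remainder formula, the error on $[0,1]$ is at most $\eta_L=2^{-(L+1)}/(L+1)$.

\subsection{Data Summarization}
Here $f_z(\vc x)=\sum_{j=1}^Jh\big(\sum_{i\in P_j}a_{i,z}x_i\big)$, where the $P_j$ partition $V$, $a_{i,z}\ge0$, and $\sum_ia_{i,z}=1$. We may take $\varepsilon(L)=J\eta_L$. Since $|h''|\le1$, we have $|\partial_i\partial_{i'}G_z|\le a_{i,z}a_{i',z}$. Hence $\Lambda\le r\max_i\E[a_{i,z}]\le r\fm/\log2$, using $h(s)\ge s\log 2$ on $[0,1]$. Condition (b) therefore holds for every rank, and~\eqref{eq:claim} is valid once $L\ge\log_2(rJT^{2/3})$.

\subsection{Influence Maximization and Facility Location}
In both problems, $f_z=h\circ c_z$ for a weighted coverage function $c_z$ with values in $[0,1]$, so we may take $\varepsilon(L)=\eta_L$. By Thm.~\ref{thm:main}, SCG reaches $(1-1/e)\OPT-\delta$, for small $\delta>0$, with $L=O(\log(r/\delta))$ and $T=O\big((\sqrt r\sigma_0+r^2\fm)^3/\delta^3\big)$. The qualitative conclusion of~\cite{oi} thus stands.

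\subsection{Cache Networks}
Here $f_z(\vc x)=h(\lambda_z(\vc 0))-h(\lambda_z(\vc x))$, where $\lambda_z$ is the load on edge $z$ and $h(s)=s/(1-s)$ is expanded around $0$. This problem shows that~\eqref{eq:claim} also fails for the Taylor estimators of~\cite{oi}. Take ten items, one cache of capacity $1$, and $z$ uniform on two edges with loads $\lambda_1=0.1\sum_{i\le9}(1-x_i)$ and $\lambda_2=0.2(1-x_{10})$. Then $\OPT\ge f(\{1\})=5/2$ and $f(\{10\})=1/8$.

For $L=1$, the $\vc g_t$ are bounded and i.i.d.\ with mean $\boldsymbol\mu=(0.05,\dots,0.05,0.1)$. By Lem.~\ref{lem:weights}, $\E[\|\vc d_t/W_t-\boldsymbol\mu\|^2]=O(\rho_t)$, so $\vc v_t$ selects item $10$ with probability tending to $1$. As $T\to\infty$, the error terms in~\eqref{eq:claim} vanish, yet $\E[G(\vc y_T)]\to1/8\le\OPT/20$.

\section{Conclusions}
One inequality for stale gradients, averaged with the weights of the algorithm, suffices to analyze SCG with polynomial estimators. The resulting bound corrects the guarantee of~\cite{oi} in its dependence on the bias and on the rank, and neither correction can be improved by more than a constant factor. Our lower bound on the rank dependence concerns Algorithm~\ref{alg:scg} only; we leave open whether a different averaging schedule avoids it.

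\newpage
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proofs of Lemmas~\ref{lem:stale} and~\ref{lem:weights}}\label{app:lemmas}

\begin{proof}[of Lem.~\ref{lem:stale}]
By the mean value theorem, $T(\Delta_t-\Delta_{t+1})=\ip{\nabla G(\vc y')}{\vc v_t}$ for some $\vc y'=\vc y_t+\theta\vc v_t/T$ with $\theta\in[0,1]$. We have $\vc y'-\vc y_s=\frac{t+1-s}{T}\vc u$, where $\vc u\in\mathcal C$ is the average of $\vc v_s,\dots,\vc v_{t-1},\theta\vc v_t$. By the definition of $\Lambda$,
\[
\ip{\nabla G(\vc y')}{\vc v_t}\ge\ip{\nabla G(\vc y_s)}{\vc v_t}-\Lambda\,\frac{t+1-s}{T}.
\]
Finally, $\ip{\nabla G(\vc y_s)}{\vc y^*}\ge\Delta_s\ge\Delta_t$, by Eq.~\eqref{eq:gap} and the monotonicity of $G$.\qed
\end{proof}

\begin{proof}[of Lem.~\ref{lem:weights}]
We have $W_t=1-\prod_{s=1}^t(1-\rho_s)\in[\rho_1,1]$, and $\rho_1>0.9$. The function $1/\rho_t=(t+8)^{2/3}/4$ has derivative in $[0,1]$, so $1/\rho_t-1\le1/\rho_{t-1}\le1/\rho_t$. Equivalently,
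\begin{equation}\label{eq:rho}
(1-\rho_t)\rho_{t-1}\le\rho_t\le\rho_{t-1}.
\end{equation}
Induction from $Q_0=A_0=0$ now gives
\begin{align*}
Q_t&=(1-\rho_t)^2Q_{t-1}+\rho_t^2\le(1-\rho_t)\rho_t+\rho_t^2=\rho_t,\\
A_t&=(1-\rho_t)A_{t-1}+W_t\le(1-\rho_t)/\rho_t+1=1/\rho_t,
\end{align*}
as claimed.\qed
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:original}}\label{app:main}

\begin{proof}[of Thm.~\ref{thm:main}]
Write $\vc g_s=\nabla G(\vc y_s)+\boldsymbol\xi_s+\vc b_s$, where $\boldsymbol\xi_s=\nabla G_{z_s}(\vc y_s)-\nabla G(\vc y_s)$. Comparing Eq.~\eqref{eq:est} with the identity in Eq.~\eqref{eq:partial} for $G_{z_s}$ shows that $\|\vc b_s\|_\infty\le2\varepsilon_{z_s}(L)$.

Average Lem.~\ref{lem:stale} over $s$ with weights $w_{t,s}/W_t$. By Eq.~\eqref{eq:weights} and the choice of $\vc v_t$, we have $\sum_sw_{t,s}\ip{\vc g_s}{\vc v_t-\vc y^*}\ge0$. Bounding the terms in $\boldsymbol\xi_s$ and $\vc b_s$ through Eq.~\eqref{eq:diam}, we get
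\[
T(\Delta_t-\Delta_{t+1})\ge\Delta_t-\frac1{W_t}\bigg(\sqrt{2r}\,\Big\|\sum_{s=1}^tw_{t,s}\boldsymbol\xi_s\Big\|+\frac{\Lambda A_t}{T}+4r\sum_{s=1}^tw_{t,s}\varepsilon_{z_s}(L)\bigg).
\]
Given the history before $z_s$ is drawn, $\boldsymbol\xi_s$ has mean zero and second moment at most $\sigma_0^2$. Cross terms therefore vanish, and $\E\big[\|\sum_sw_{t,s}\boldsymbol\xi_s\|^2\big]\le\sigma_0^2Q_t$. Taking expectations and using Lem.~\ref{lem:weights},
\[
\E[\Delta_{t+1}]\le\Big(1-\frac1T\Big)\E[\Delta_t]+\frac1T\bigg(\frac{\sigma_0\sqrt{2r\rho_t}}{0.9}+\frac{\Lambda}{0.9\,T\rho_t}+4r\varepsilon(L)\bigg).
\]
We iterate this for $t=1,\dots,T-1$. In this range, $\sum_t\sqrt{\rho_t}\le\int_0^T2\tau^{-1/3}d\tau=3T^{2/3}$ and $1/\rho_t\le(4.5\,T)^{2/3}/4\le0.9\,T^{2/3}$. As $3\sqrt2/0.9<5$,
\[
\E[\Delta_T]\le\Big(1-\frac1T\Big)^{T-1}\Delta_1+\frac{5\sqrt r\sigma_0+\Lambda}{T^{1/3}}+4r\varepsilon(L).
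\]
Let $q=(1-1/T)^{T-1}$. For $T\ge2$ we have $q\le1/2$, so $q=(1-1/T)^T+q/T\le1/e+1/(2T)$. Since $0\le\Delta_1\le\min\{\OPT,r\fm\}$ by Eq.~\eqref{eq:gap}, the first term is at most $\OPT/e+r\fm/(2T)$.\qed
\end{proof}

\begin{proof}[of Cor.~\ref{cor:original}]
Let $X=\sqrt{16\sigma_0^2+224\sqrt n\,\varepsilon(L)}$. Since $D\ge\sqrt r\ge1$,
\[
15DK\ge15\sqrt r\,X+30\sqrt r\fm D^2 .
\]
For $T=1$, this is at least $r\fm\ge\Delta_1$, so~\eqref{eq:claim} holds. Let $T\ge2$. We have $5\sigma_0\le1.25X$, and (a) gives $\big(4\sqrt r\,\varepsilon(L)T^{1/3}\big)^2\le40000\sqrt n\,\varepsilon(L)\le(13.5X)^2$. Together with (b), this yields
\[
5\sqrt r\sigma_0+4r\varepsilon(L)T^{1/3}+\Lambda\le15DK .
\]
As $r\fm\le\fm rD^2$, Eq.~\eqref{eq:main} implies~\eqref{eq:claim}. If $r\le900$, then $\Lambda\le r^2\fm\le30r^{3/2}\fm$. If $\nabla G$ is $\sqrt r\fm$-Lipschitz, then $\Lambda\le r^{3/2}\fm$. Either bound implies (b).\qed
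\end{proof}

\subsection{Proofs of Propositions~\ref{prop:bias} and~\ref{prop:rank}}\label{app:counter}

\begin{proof}[of Prop.~\ref{prop:bias}]
Let $n=r$ and $\mathcal C=[0,1]^n$. For every $z$, set
\[
f_z(\vc x)=\sum_{i\in V}x_i,\qquad\hat f_z^L(\vc x)=f_z(\vc x)+2\prod_{i\in V}(1-x_i)-1,
\]
and let the approximations of all other orders be exact. Then $\sigma_0=\Lambda=0$, $\varepsilon(L)=1$, and $\OPT=r$. At $\vc y_t=\vc 0$, every coordinate of $\vc g_t$ equals $1-2=-1$. By induction, all coordinates of $\vc d_t$ are negative and $\vc v_t=\vc y_{t+1}=\vc 0$ for every $t$.\qed
\end{proof}

\begin{proof}[of Prop.~\ref{prop:rank}]
The idea is that rare large rewards repeatedly draw the whole budget to a block of interchangeable elements, and the running average is slow to register that the block is already covered.

\medskip\noindent\textbf{Instance.}
Let $V$ consist of disjoint blocks $R,B_1,\dots,B_m$, each of size $r$. Let $k=10T/m$. The random set $z\subseteq\{1,\dots,m\}$ contains each index independently with probability $1/T$, and
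\[
f_z(\vc x)=\Big(1+\frac1T\Big)\sum_{i\in R}x_i+\sum_{j=1}^m\big(1+5k\,\mathbf 1[j\in z]\big)\Big(1-\prod_{i\in B_j}(1-x_i)\Big).
\]
This is a weighted coverage function and a multilinear polynomial, so we take $\hat f_z^L=f_z$. We have $\OPT\ge f(R)\ge r$ and $\fm=1+5k/T=1+50/m$. Also, $\sigma_0^2\le mr(5k)^2/T=25000\,T$, and $\|\nabla G(\vc 0)\|\le\fm\sqrt{r(m+1)}\le r$ for large $r$.

We use the following property of the uniform matroid: if $r$ coordinates of $\vc d_t$ are strictly larger than $d_{t,i}$, then $v_{t,i}=0$. Otherwise, moving mass from $i$ to one of them would increase $\ip{\vc d_t}{\vc v_t}$. Note that $d_{t,i}=(1+1/T)W_t\le1+1/T$ for all $i\in R$.

\medskip\noindent\textbf{A first reward excludes $R$ for $k$ steps.}
Fix $j$ and $i\in B_j$, and let $s$ be the first time that $j\in z_s$. Suppose that $T/10\le s<T$. For $t<s$ we have $d_{t,i}\le W_t$, which is below all $r$ coordinates in $R$, so $v_{t,i}=0$. Hence $\vc y_1,\dots,\vc y_s$ vanish on $B_j$, and $d_{s,i}=W_s+5\gamma$, where $\gamma=k\rho_s$.

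By Eq.~\eqref{eq:rho} and $\rho_0=1$, induction gives $1-W_s=\prod_{\ell=1}^s(1-\rho_\ell)\le\rho_s$. Thus $d_{s,i}\ge1+4\gamma$. For large $r$ we have $1/T<\gamma\le1/2$, because $\gamma\ge\rho_T$ and $\gamma=O(T^{1/3}/m)=o(1)$. All $\vc g_t$ are nonnegative, so every step $t$ with $s\le t<s+k$ has
\[
d_{t,i}\ge(1-\rho_s)^k\,d_{s,i}\ge(1-\gamma)(1+4\gamma)\ge1+\gamma>1+1/T .
\]
This holds for all $r$ elements of $B_j$, so $\vc v_t$ vanishes on $R$ at these steps.

\medskip\noindent\textbf{Most steps exclude $R$.}
Let $T/10+k\le t<T$. Each index $j$ appears for the first time during $\{t-k+1,\dots,t\}$ with probability at least $\frac kT(1-\frac1T)^{T-1}\ge\frac{10}{em}$, independently of the other indices. The probability that none does is at most $e^{-10/e}<0.03$. Counting all steps before $T/10+k$ in full,
\[
\E\Big[\sum_{i\in R}y_{T,i}\Big]\le r\Big(\frac1{10}+\frac kT+0.03\Big)=(0.13+o(1))\,r .
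\]
The blocks $B_j$ contribute at most $m\fm=r/10+50$ to $G$. Therefore $\E[G(\vc y_T)]\le(0.23+o(1))\,r$, which is at most $r/4$ for large $r$.\qed
\end{proof}

\end{document}
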